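# Rate-Distortion-Perception Function of Dense High-Dimensional Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lossy compression of a hard or soft random geometric graph on the sphere, with $n$ vertices and latent dimension $d$. We assume that $d\to\infty$, that $d=o(n)$, and that the connection probability is a fixed nondecreasing function of the normalized inner product, so that the graph is dense. Under Hamming distortion, we determine the limit of the rate-distortion-perception function divided by $nd$, at every distortion level except one boundary value. We do so for three perception measures: the discrepancy of the edge marginals, and the Wasserstein and total variation distances between the laws of the whole graphs. The limit is attained by time-sharing within a four-parameter family of Gaussian schemes. For the hard graph of density $1/2$, perfect realism at distortion $0<D\le1/2$ takes $-\frac12\log(1-\cos\pi D)$ nats per latent coordinate. Realism is free for $D\le0.246$. For $0.247\le D<1/2$ it has a positive cost, which the edge marginals do not detect. The converse rests on a comparison theorem for the inner products of arbitrarily coupled Gaussian point clouds.

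## I. Introduction

The rate-distortion-perception (RDP) function of Blau and Michaeli [1] measures how far a source can be compressed when the reconstruction must be close to it both in value and in distribution. For a random graph $G$, a distortion function $\Delta$ and a distance $\delta$ between laws, it is

$$
\min_{P_{\hat G|G}} I(G;\hat G)\quad\text{s.t.}\quad \mathbb E\,\Delta(G,\hat G)\le D,\quad \delta(P_G,P_{\hat G})\le P. \tag{1}
$$

Theis and Wagner [2] showed that (1) is, up to a logarithmic term, the least expected length of a one-shot prefix code with shared randomness that meets both constraints.

Vippathalla, Badiu and Coon [3] introduced (1) for graphs, with the aim of preserving properties such as degree and motif distributions. They computed it for inhomogeneous Erdős–Rényi graphs with a perception measure that compares edge marginals, and asked about other sources and other measures. Their solution splits the problem over the edges. This is no longer possible when the edges are dependent, as they are in a random geometric graph (RGG).

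In fixed dimension, the entropy of hard RGGs is studied in [4], and the lossy compression of soft RGGs in [5], [6]. In growing dimension, the closest results concern real-valued inner products under squared error, with no perception constraint. Mao and Zhang [7] gave a lower bound, with an unspecified constant factor, on the rate-distortion function of a Gram matrix. Ordentlich and Polyanskiy [8] found the exact trade-off for the product of two separately encoded Gaussian matrices, and discovered that it pays to discard dimensions below about $0.906$ bit per entry. The graph problem has two further difficulties. The encoder sees all the vertices jointly, and the probability of an edge error depends on the whole conditional law of an inner product, not only on its variance.

In this work, we determine the leading term of (1) for dense spherical RGGs with a fixed monotone connection function and $1\ll d\ll n$. We treat the perception measure of [3] and two measures that see the whole graph. To our knowledge, the result is new even without the perception constraint.

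The proof uses several known ideas: the pinning lemma [9], [10], its Gaussian-channel version [11], [12], the second-moment computation of Diaconis and Freedman [13], and an eigenvalue argument modelled on [8]. It also needs a conditional central limit theorem for inner products, which we prove. Related results are known for log-concave vectors [14] and, in the weaker form of anti-concentration, for large subsets of Gaussian space [15].

## II. RDP Function of a Random Geometric Graph

Logarithms are natural. Throughout, $d=d_n\to\infty$ and $d/n\to0$. Fix a nondecreasing function $\kappa:\mathbb R\to[0,1]$ whose mean $p$ under $\mathcal N(0,1)$ lies in $(0,1)$.

A *Gaussian cloud* is an $n\times d$ matrix $X$ with i.i.d. $\mathcal N(0,I_d)$ rows $X_1,\dots,X_n$. Given $X$, the graph $G$ has independent edge variables $E_e$, indexed by the $M=\binom n2$ pairs $e=\{i,j\}$, with

$$
\mathbb P(E_e=1\mid X)=\kappa\!\left(\frac{\sqrt d\,\langle X_i,X_j\rangle}{|X_i|\,|X_j|}\right).
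$$

The graph is *hard* if $\kappa$ is the indicator of a half-line. The distortion is $\Delta(G,\hat G)=\frac1M\sum_e\mathbf 1(E_e\ne\hat E_e)$. We consider the perception measures

$$
\delta_{\rm mar}=\frac1M\sum_e\big|\mathbb P(E_e=1)-\mathbb P(\hat E_e=1)\big|,
$$

$$
\delta_{\rm was}=\min\mathbb E\,\Delta(\tilde G,\hat G),\qquad \delta_{\rm tv}=\min\mathbb P(\tilde G\ne\hat G),
$$

where the minima are over couplings of $\hat G$ with a graph $\tilde G\sim P_G$. The first is the measure of [3], normalized. We have $\delta_{\rm mar}\le\delta_{\rm was}\le\delta_{\rm tv}\le1$, and the first two agree when both laws have independent edges. For $\star\in\{{\rm mar},{\rm was},{\rm tv}\}$, let $R_{n,\star}(D,P)$ be the value of (1). The choice $P=1$ gives the ordinary rate-distortion function.

### A. Main Results

A *scheme* is a tuple $\sigma=(\theta,a,\tau_0,\tau_1)$ with $\theta\in[0,1]$, $a\in[0,1)$ and $\tau_0,\tau_1\in[-\infty,\infty]$. Let $T,\zeta,\tilde\zeta$ be independent standard normal variables, and put

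$$
S=a\sqrt\theta\,T+\sqrt{1-\theta a^2}\,\zeta,\qquad \tilde S=\sqrt\theta\,T+\sqrt{1-\theta}\,\tilde\zeta. \tag{2}
$$

Given these, draw $E\sim{\rm Bern}(\kappa(S))$ and $\tilde E\sim{\rm Bern}(\kappa(\tilde S))$ independently, and set $\hat E=\mathbf 1(T>\tau_{\tilde E})$. We call $\sigma$ *realistic* if $(\tau_0,\tau_1)=(\infty,-\infty)$, in which case $\hat E=\tilde E$. With $\varphi(a)=-\frac12\log(1-a)$, define

$$
{\rm rate}(\sigma)=\theta\varphi(a),\qquad {\rm dist}(\sigma)=\mathbb P(\hat E\ne E),
$$

$$
\pi_{\rm mar}(\sigma)=\mathbb P(\hat E=1)-p,\quad \pi_{\rm was}(\sigma)=\mathbb P(\hat E\ne\tilde E),\quad \pi_{\rm tv}(\sigma)=\mathbf 1(\sigma\text{ is not realistic}).
$$

Finally, let

$$
R_\star(D,P)=\inf\big\{\mathbb E\,{\rm rate}(\sigma):\ \mathbb E\,{\rm dist}(\sigma)\le D,\ |\mathbb E\,\pi_\star(\sigma)|\le P\big\}, \tag{3}
$$

where the infimum is over random schemes taking finitely many values. Put $D_\star(P)=\inf\{D:R_\star(D,P)<\infty\}$. The function $R_\star$ is convex, and hence continuous in $D$ for $D>D_\star(P)$.

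**Theorem 1.** *Let $\kappa$ be as above, $d\to\infty$ and $d/n\to0$. For each of the three perception measures and all fixed $D,P\ge0$ with $D\ne D_\star(P)$,*

$$
\lim_{n\to\infty}\frac{R_{n,\star}(D,P)}{nd}=R_\star(D,P)\in[0,\infty].
$$

*Proof.* See Section III. ∎

For a hard graph, realistic schemes with $\theta=1$ and $a\to1$ show that $D_\star(P)=0$. The theorem then covers every $D>0$.

A scheme describes a fraction $\theta$ of the latent coordinates, at $\varphi(a)$ nats each. The decoder fills the other coordinates with fresh noise and builds a genuine RGG on the result. It then overrules an edge or a non-edge when the described coordinates speak strongly enough against it.

The function $\varphi(a)/a^2=\sum_{j\ge1}a^{j-2}/(2j)$ is strictly convex on $(0,1)$. Let $a_*\approx0.71533$ be its minimizer and $c_*\approx1.22770$ its minimum. The rate $\varphi(a_*)$ is the $0.906$ bit of [8].

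**Corollary 1.**

1. *For $\star={\rm mar}$, the infimum in (3) may be restricted to schemes with $\tau_0=\tau_1$ that satisfy either $a=a_*$, or $\theta=1$ and $a>a_*$.*
2. *For $\star\in\{{\rm was},{\rm tv}\}$ and $P=0$, it may be restricted to realistic schemes with $\theta=1$.*

*Proof.* Given $T$, the variables $E$ and $\hat E$ are independent, and $\mathbb P(E=1\mid T)$ is nondecreasing in $T$. By the Neyman–Pearson lemma, a single threshold minimizes the distortion for a given $\mathbb P(\hat E=1)$. Then ${\rm dist}$ and $\pi_{\rm mar}$ depend on $(\theta,a)$ only through $c=a\sqrt\theta$. The rate $c^2\varphi(a)/a^2$, with $a\ge c$, is least at $a=\max\{c,a_*\}$. This proves 1).

In 2), the constraint forces $\hat E=\tilde E$ almost surely. The distortion then depends only on $\theta a$, and $\theta\varphi(a)\ge\varphi(\theta a)$ by convexity. ∎

**Corollary 2.** *Let $\kappa(s)=\mathbf 1(s\ge0)$ and $0<D\le1/2$. Then*

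$$
R_{\rm was}(D,0)=R_{\rm tv}(D,0)=\frac12\log\frac1{1-\cos\pi D}. \tag{4}
$$

*For every $P$, the function $R_{\rm mar}(\cdot,P)$ is the lower convex envelope on $(0,1/2]$ of*

$$
\psi(D)=\begin{cases}\varphi(\cos\pi D)&\text{if }\cos\pi D\ge a_*,\\ c_*\cos^2\pi D&\text{otherwise.}\end{cases}
$$

*If $D\le0.246$, then $R_\star(D,P)$ equals (4) for all $\star$ and $P$. If $0.247\le D<1/2$, then $R_{\rm was}(D,0)>R_{\rm mar}(D,0)$, and their ratio tends to infinity as $D\to1/2$.*

*Proof.* Two standard normal variables that are jointly Gaussian with correlation $c$ differ in sign with probability $\arccos(c)/\pi$. Since $\varphi(\cos\pi D)$ is convex and decreasing, part 2) of Corollary 1 gives (4). In part 1), the threshold $0$ minimizes the distortion and has $\pi_{\rm mar}=0$. This gives the envelope of $\psi$.

The two branches of $\psi$ meet at $\arccos(a_*)/\pi\approx0.2463$. On the first branch, $\psi'(D)=-\frac\pi2\cot\frac{\pi D}2$ is increasing, and it is less than $-\pi c_*$ for $D\le0.246$. On the second, $\psi'\ge-\pi c_*$. So the tangent at any $D\le0.246$ lies below $\psi$, and the envelope equals (4) there. The claim for all $\star$ and $P$ follows from $R_{\rm mar}(D,1)\le R_\star(D,P)\le R_{\rm tv}(D,0)$. Finally, $\varphi(c)/c^2>c_*$ for $0<c<a_*$, and $\varphi(c)/c^2\to\infty$ as $c\to0$. ∎

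Thus, at low rates, the best reconstruction of this graph is a geometric graph of smaller dimension. It has exactly the right edge marginals, but it is not realistic.

The converse of Theorem 1 comes from the next result. Fix $k\ge1$ and $\lambda>0$. Let $\mathcal S(\theta,a)$ be the set of centered Gaussian vectors $\mathbf S=(S^0,\dots,S^k)$ with unit variances that satisfy

$$
\mathbb E\,S^0S^1\le\theta a,\qquad {\rm Var}\big(\mathbb E[S^0\mid S^1,\dots,S^k]\big)\le\theta a^2 .
$$

For bounded $f:\mathbb R^{k+1}\to\mathbb R$, put

$$
V(f)=\inf\big\{\mathbb Ef(\mathbf S)+\lambda\theta\varphi(a):\ \theta\in[0,1],\ a\in[0,1),\ \mathbf S\in\mathcal S(\theta,a)\big\}.
$$

**Theorem 2.** *Let $d\to\infty$ and $d/n\to0$. For each $n$, let $X^0,\dots,X^k$ be Gaussian clouds and let $B$ be a random bit, with an arbitrary joint law. For $e=\{i,j\}$, let $\mathbf S_e$ have coordinates $S_e^l=\langle X_i^l,X_j^l\rangle/\sqrt d$. Then, for fixed bounded Lipschitz functions $f_0,f_1$,*

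$$
\frac1M\sum_e\mathbb Ef_B(\mathbf S_e)+\frac{\lambda}{nd}\,I(X^0;X^{1:k})\ \ge\ \mathbb E\,V(f_B)-o(1). \tag{5}
$$

*Proof.* See Section IV. ∎

## III. Proof of Theorem 1

The variable $S_e=\langle X_i,X_j\rangle/\sqrt d$ converges in law to $\mathcal N(0,1)$, the norms $|X_i|/\sqrt d$ tend to $1$ in probability, and $\kappa$ has only countably many discontinuities. Therefore

$$
\mathbb E\big|\mathbb P(E_e=1\mid X)-\kappa(S_e)\big|\to0. \tag{6}
$$

Also, (5) remains true when each $f_b$ is a Lipschitz function of $(\kappa(s_0),\dots,\kappa(s_k))$. Indeed, replacing $\kappa$ by a Lipschitz function within $\epsilon$ of it in $L^1(\mathcal N(0,1))$ changes both sides by $O(\epsilon)+o(1)$.

**Lemma 1.** *Suppose that a random scheme has $|\mathbb E\pi_\star|=P+\epsilon$ with $\epsilon>0$. It can be modified to have $|\mathbb E\pi_\star|\le P$, with the same expected rate and with an expected distortion larger by at most $\epsilon/\min\{p,1-p\}$.*

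*Proof.* For $\star={\rm mar}$, we force $\hat E=0$ or $\hat E=1$, according to the sign of $\mathbb E\pi_{\rm mar}$, with a suitable probability. This probability is at most $\epsilon/\min\{p,1-p\}$. In the other two cases, we output $\tilde E$ in place of $\hat E$ with probability $\epsilon/(P+\epsilon)$. Since $\pi_{\rm was}\le\pi_{\rm tv}$, this alters $\hat E$ with probability at most $\epsilon$. ∎

### A. Achievability

Given a scheme, choose $d'\le d$ with $d'\to\infty$ and $d'/d\to\theta$. Let $Z$ be an independent Gaussian cloud. Define $\tilde X$ to be $\sqrt a\,X+\sqrt{1-a}\,Z$ in the first $d'$ columns and $Z$ in the others. Then $\tilde X$ is a Gaussian cloud and $I(X;\tilde X)=nd'\varphi(a)$.

Generate $\tilde G\sim P_G$ from $\tilde X$ with fresh edge randomness. Let $T_e$ be the inner product of the first $d'$ coordinates of $\tilde X_i$ and $\tilde X_j$, divided by $\sqrt{d'}$. Set $\hat E_e=\mathbf 1(T_e>\tau_{\tilde E_e})$. By data processing, $I(G;\hat G)\le nd'\varphi(a)$. By the central limit theorem, $(S_e,T_e,\tilde S_e)$ converges in law to the vector $(S,T,\tilde S)$ of (2). Together with (6), this shows that $(E_e,\hat E_e,\tilde E_e)$ converges in law to $(E,\hat E,\tilde E)$.

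Now draw the scheme independently of the source, from a law that is feasible in (3). Then

$$
I(G;\hat G)\le I(G;\hat G\mid\sigma)\le nd\,(\mathbb E\,{\rm rate}(\sigma)+o(1)),
$$

and both constraints hold up to $o(1)$. We remove the excess perception as in Lemma 1, by outputting the empty graph, the complete graph or $\tilde G$ with the appropriate probability. This keeps the rate bound and adds $o(1)$ to the distortion. Hence $\limsup R_{n,\star}(D,P)/(nd)\le R_\star(D-\epsilon,P)$ for every $\epsilon>0$. Continuity gives the upper bound for $D>D_\star(P)$.

### B. Converse

Suppose that $R_{n,\star}(D,P)/(nd)\to R<\infty$ along a subsequence, and let $\hat G$ attain (1). We will show that

$$
D+\lambda R+|\mu|P\ \ge\ \mathcal L:=\inf_\sigma\{{\rm dist}(\sigma)+\lambda\,{\rm rate}(\sigma)+\mu\pi_\star(\sigma)\} \tag{7}
$$

for all $\lambda>0$ and $\mu\ge0$, and also for $\mu<0$ when $\star={\rm mar}$.

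Let us first see why this suffices. Let $\mathcal C$ be the convex hull of the points $({\rm dist},{\rm rate},\pi_\star)(\sigma)$, plus the cone $\mathbb R_+^2\times\{0\}$. If the closure of $\mathcal C$ missed the segment $\{D\}\times\{R\}\times[-P,P]$, there would be $\alpha,\lambda\ge0$ and $\mu\in\mathbb R$ with

$$
\alpha D+\lambda R+|\mu|P<\inf_\sigma\{\alpha\,{\rm dist}+\lambda\,{\rm rate}+\mu\pi_\star\}.
$$

This inequality survives a small increase of $\alpha$ and $\lambda$. When $\pi_\star\ge0$, it also survives replacing a negative $\mu$ by $0$. It therefore contradicts (7).

So there are random schemes with expected rate at most $R+\epsilon$ that violate the constraints of (3) by at most $\epsilon$. By Lemma 1, $R_\star(D+\epsilon,P)\le R$ for every $\epsilon>0$. This is impossible if $D<D_\star(P)$, and it gives $R_\star(D,P)\le R$ if $D>D_\star(P)$.

The idea behind (7) is to replace $\hat G$ by a vote among finitely many Gaussian clouds.

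*Step 1: the clouds.* Let $X^0$ be the cloud of $G$, so that $X^0-G-\hat G$ is a Markov chain. Given $\hat G$, generate the following independently of each other and of $(X^0,G)$:

- a graph $\tilde G\sim P_G$ from the optimal coupling in $\delta_\star$ (any coupling if $\star={\rm mar}$), followed by a cloud $X^1$ drawn from the posterior law of the latent cloud given $\tilde G$;
- clouds $X^2,\dots,X^k$, each drawn from the law of $X^0$ given $\hat G$.

Each $X^l$ is a Gaussian cloud, and $I(X^0;X^{1:k})\le I(G;\hat G)$. Put $B=\mathbf 1(\hat G=\tilde G)$. For $b,x,y,z\in\{0,1\}$, define

$$
L_b(x,y,z)=\begin{cases}|x-y|+\mu(y-x)&\text{if }\star={\rm mar},\\ |x-y|+\mu|y-z|&\text{if }\star={\rm was},\\ |x-y|+\mu&\text{if }\star={\rm tv},\ b=0,\\ |x-z|&\text{if }\star={\rm tv},\ b=1.\end{cases}
$$

Extend $L_b$ to $[0,1]^3$ so that it is affine in each variable. In Steps 1 and 2, expectations include an average over $e$. The constraints in (1) give

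$$
\mathbb EL_B(E_e,\hat E_e,\tilde E_e)\le D+|\mu|P. \tag{8}
$$

*Step 2: the vote.* The edges of $G$ are independent given $X^0$. So, for any random variable $\Omega$, we have $\sum_eI(E_e;\Omega\mid X^0)\le I(G;\Omega\mid X^0)$. By Pinsker's inequality and (6),

$$
\mathbb E\big|\mathbb P(E_e=1\mid X^0,\Omega)-\kappa(S_e^0)\big|\le\sqrt{I(G;\Omega\mid X^0)/(2M)}+o(1). \tag{9}
$$

Let $\eta_e=\mathbb E[\kappa(S_e^0)\mid\hat G]$. Since $I(G;\hat G\mid X^0)\le I(G;\hat G)=o(M)$, (9) gives

$$
\mathbb E\big|\mathbb P(E_e=1\mid\hat G)-\eta_e\big|\to0. \tag{10}
$$

By conditional independence given $\hat G$,

$$
I(\tilde G;X^0,X^{2:k},B\mid X^1)\le I(\hat G;X^0,X^{2:k})+\log2\le k\,I(G;\hat G)+\log 2=o(M).
$$

Applying (9) to $(\tilde G,X^1)$ therefore gives

$$
\mathbb E\big|\mathbb P(\tilde E_e=1\mid X^{0:k},B)-\kappa(S^1_e)\big|\to0. \tag{11}
$$

Let $v(s)=\frac1{k-1}\sum_{l=2}^k\kappa(s_l)$. Given $\hat G$, the vote $v(\mathbf S_e)$ is an average of i.i.d. terms with mean $\eta_e$. Thus $\mathbb E|v(\mathbf S_e)-\eta_e|\le(k-1)^{-1/2}$.

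Fix $\epsilon>0$, and let $g_b(x,z)$ be $[L_b(x,0,z)-L_b(x,1,z)]/\epsilon$ clipped to $[0,1]$. The choice $y=g_b(x,z)$ minimizes $L_b(x,y,z)$ to within $\epsilon$. Define

$$
F_b(s,z)=L_b\big(\kappa(s_0),g_b(v(s),z),z\big),\qquad f_b(s)=(1-\kappa(s_1))F_b(s,0)+\kappa(s_1)F_b(s,1).
$$

Since $L_b$ is $(1+|\mu|)$-Lipschitz in $x$, we obtain, with $\epsilon'=\epsilon+2(1+|\mu|)(k-1)^{-1/2}$,

$$
\begin{aligned}
\mathbb EL_B(E_e,\hat E_e,\tilde E_e)&\ge\mathbb E\min_yL_B(\eta_e,y,\tilde E_e)-o(1)\\
&\ge\mathbb EL_B\big(\eta_e,g_B(v(\mathbf S_e),\tilde E_e),\tilde E_e\big)-\epsilon'-o(1)\\
&=\mathbb EF_B(\mathbf S_e,\tilde E_e)-\epsilon'-o(1)\\
&=\mathbb Ef_B(\mathbf S_e)-\epsilon'-o(1).
\end{aligned}
$$

The first line uses (10) and the independence of $G$ and $\tilde G$ given $\hat G$. The third uses the independence of $X^0$ and $(\tilde G,X^{1:k})$ given $\hat G$. The last uses (11). Now (8) and Theorem 2 yield

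$$
D+\lambda R+|\mu|P\ge\min_bV(f_b)-\epsilon'. \tag{12}
$$

*Step 3: the Gaussian problem.* We show that $V(f_b)\ge\mathcal L$. Let $\mathbf S\in\mathcal S(\theta,a)$, and let $Q=\mathbb E[S^0\mid S^{1:k}]$. On an enlarged probability space, write $S^0-Q=\zeta_1+\zeta_2$, where $\zeta_1,\zeta_2$ are centered normal variables, independent of each other and of $S^{1:k}$, and ${\rm Var}\,\zeta_1=\theta a^2-{\rm Var}\,Q$. Put $T=(Q+\zeta_1)/(a\sqrt\theta)$. If $a\sqrt\theta=0$, let $T$ be an independent standard normal variable instead.

In both cases, $S^0-a\sqrt\theta\,T$ is independent of $(T,S^{1:k})$, and $\mathbb E\,TS^1\le\sqrt\theta$. The function $\bar\kappa(t)=\mathbb E[\kappa(S^0)\mid T=t]$ is nondecreasing. With $\ell_z(t)=\min_yL_b(\bar\kappa(t),y,z)$, conditioning on $(T,S^{1:k})$ gives

$$
\mathbb Ef_b(\mathbf S)\ge\mathbb E\,\ell_0(T)+\mathbb E\big[\kappa(S^1)\,(\ell_1-\ell_0)(T)\big]. \tag{13}
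$$

In the four cases defining $L_b$, the function $\ell_1-\ell_0$ is, respectively, $0$, $1-2\bar\kappa$ clipped to $[-\mu,\mu]$, $0$, and $1-2\bar\kappa$. It is always nonincreasing. By Slepian's inequality [16], $\mathbb P(T>t,S^1>s)$ is nondecreasing in the correlation of $T$ and $S^1$. Hence the right-hand side of (13) does not increase when we raise this correlation to $\sqrt\theta$.

At that value, $(T,S^1)$ has the law of $(T,\tilde S)$ in (2). Moreover, $L_b(x,1,z)-L_b(x,0,z)$ is nonincreasing in $x$, so the minimum in $\ell_z$ is attained almost everywhere by a threshold rule $y=\mathbf 1(t>\tau_z)$. When $\star={\rm tv}$ and $b=1$, we choose the realistic thresholds. For the resulting scheme $\sigma$,

$$
\mathbb Ef_b(\mathbf S)\ge\mathbb EL_b(E,\hat E,\tilde E)\ge{\rm dist}(\sigma)+\mu\pi_\star(\sigma).
$$

Adding $\lambda\theta\varphi(a)$ shows that $V(f_b)\ge\mathcal L$. Letting $\epsilon\to0$ and $k\to\infty$ in (12) proves (7), and with it Theorem 1. ∎

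## IV. Proof of Theorem 2

We first treat two independent vertices, and then reduce the general case to that one. Let $N=(k+1)d$. A *Gaussian coupling* is a random vector $W=(X^0,\dots,X^k)\in\mathbb R^N$ each of whose blocks is $\mathcal N(0,I_d)$. The blocks need not be jointly Gaussian. We write

$$
\iota(W)=I(X^0;X^{1:k}),\qquad \mathbf S(w,w')=\big(\langle w^l,w'^l\rangle/\sqrt d\big)_{l=0}^k\quad(w,w'\in\mathbb R^N).
$$

Let $\mathcal G$ be the set of Gaussian laws on $\mathbb R^{k+1}$, allowing any mean and degenerate covariance. It is closed under the bounded Lipschitz metric $\varrho$. We use three published results.

- **(T)** Talagrand's inequality $W_2^2(\nu,\mathcal N(0,I_d))\le2D_{\rm KL}(\nu\|\mathcal N(0,I_d))$ [17], applied to conditional laws. If $X\sim\mathcal N(0,I_d)$ and $\Theta$ is any random variable, one can generate from $(X,\Theta)$ a vector $X_*\sim\mathcal N(0,I_d)$ that is independent of $\Theta$ and satisfies $\mathbb E|X-X_*|^2\le2I(X;\Theta)$.
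- **(L)** Localization [11], [12, Eq. (1.6)]. Let $\Gamma$ be a standard Gaussian vector independent of $W$. For every $\epsilon>0$ there is a $t\in[\epsilon,2\epsilon]$ such that $C={\rm Cov}(W\mid\sqrt t\,W+\Gamma)$ satisfies $\mathbb E\,{\rm tr}\,C^2\le\mathbb E|W|^2/\epsilon$.
- **(C)** Cramér's theorem [18]. If the convolution of two laws is Gaussian, then both are Gaussian, possibly degenerate.

We also need the following form of the computation in [13]. Let $\xi$ be a random vector, $w$ a complex random variable with $|w|\le1$, and $\mathcal F$ a $\sigma$-field. Let $\Gamma$ be a standard Gaussian vector independent of all three, and let $(w^\circ,\xi^\circ)$ be a conditionally independent copy of $(w,\xi)$ given $\mathcal F$. Then

$$
\mathbb E\Big|\mathbb E\big[we^{i\langle\xi,\Gamma\rangle}\mid\mathcal F,\Gamma\big]-\mathbb E\big[we^{-|\xi|^2/2}\mid\mathcal F\big]\Big|^2\le\mathbb E|\langle\xi,\xi^\circ\rangle|. \tag{14}
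$$

Indeed, integrating over $\Gamma$ shows that the left-hand side equals $\mathbb E\big[w\overline{w^\circ}\big(e^{-|\xi-\xi^\circ|^2/2}-e^{-(|\xi|^2+|\xi^\circ|^2)/2}\big)\big]$, and $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$.

### A. A Conditional Central Limit Theorem

**Lemma 2.** *Consider a sequence of independent Gaussian couplings $W,W'$ with $d\to\infty$. There are numbers $t,t'\to0$ with the following property. If $Y=\sqrt t\,W+\Gamma$ and $Y'=\sqrt{t'}\,W'+\Gamma'$, with independent standard Gaussian noises, then*

$$
\mathbb E\,\varrho\big({\rm Law}(\mathbf S(W,W')\mid Y,Y'),\,\mathcal G\big)\to0 .
$$

*Proof.* The idea is to exhibit the conditional law as an approximate convolution factor of a Gaussian law.

*Step 1: moment estimates.* Fix $\epsilon>0$, take $t$ from (L), and put $t'=(\log d)^{-1/2}$. Let $m=\mathbb E[W\mid Y]$ and $Z=W-m$.

We have $I(W;Y)\le tN/2$. By (T), each block of $W$ is within $\sqrt{tN}$ in $L^2$ of a standard Gaussian vector independent of $Y$. Hence

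$$
\mathbb E|m|^2\le(k+1)tN. \tag{15}
$$

The same approximation holds for $W'$. It shows that two conditionally independent copies of a block, given $Y'$, satisfy

$$
\mathbb E|\langle X'^{\,l},(X'^{\,l})^\circ\rangle|\le\sqrt d+\sqrt{t'Nd}=o(d). \tag{16}
$$

Fix $u\in\mathbb R^{k+1}$, and let $J$ be the diagonal matrix that multiplies block $l$ by $u_l$. Implied constants may depend on $u$, $k$ and $\epsilon$. If $Z^\circ$ is a conditionally independent copy of $Z$ given $Y$, then (L) gives

$$
\mathbb E\langle JZ,JZ^\circ\rangle^2=\mathbb E\,{\rm tr}(JCJ)^2=O(d). \tag{17}
$$

Next, $|JZ|^2=|JW|^2-|Jm|^2-2\langle J^2m,Z\rangle$. Since the blocks are Gaussian, $|JW|^2=|u|^2d+O(\sqrt d)$ in $L^1$. Also,

$$
\mathbb E|\langle J^2m,Z\rangle|\le\mathbb E\big[|J^2m|\,\|C\|_{\rm op}^{1/2}\big]=O(d^{3/4}).
$$

So $\omega=(|u|^2-|Jm|^2/d)^+$, which is a function of $Y$ with values in $[0,|u|^2]$, satisfies

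$$
\mathbb E\big||JZ|^2/d-\omega\big|=O(d^{-1/4}). \tag{18}
$$

Define

$$
\gamma=\mathbf S(Z,W'),\qquad\beta=\mathbf S(m-Y/\sqrt t,\,W').
$$

Then $\gamma+\beta=-\mathbf S(\Gamma,W')/\sqrt t$. Let $\nu_\gamma$ and $\nu_\beta$ be the conditional laws of $\gamma$ and $\beta$ given $(Y,Y')$, with characteristic functions $\hat\nu_\gamma$ and $\hat\nu_\beta$.

*Step 2: $\gamma$ and $\beta$ are nearly conditionally independent.* Apply (14) with the noise $\Gamma'$ and with

$$
\mathcal F=\sigma(Y,W'),\qquad\xi=JZ/\sqrt{t'd},\qquad w=e^{iu\cdot\gamma}.
$$

Here $we^{i\langle\xi,\Gamma'\rangle}=e^{i\langle\xi,Y'\rangle}$. The first conditional expectation in (14) is therefore a function $H$ of $(Y,Y')$ alone. By (17) and (18),

$$
\mathbb E\Big|e^{\omega/(2t')}H-\mathbb E[e^{iu\cdot\gamma}\mid Y,W']\Big|\le e^{|u|^2/(2t')}\,O(d^{-1/4}/t')\to0 .
$$

Thus $\mathbb E[e^{iu\cdot\gamma}\mid Y,W']=\mathbb E[e^{iu\cdot\gamma}\mid Y,W',Y']$ is within $o(1)$ in $L^1$ of a function of $(Y,Y')$. It is then also within $o(1)$ of its conditional expectation given $(Y,Y')$, which is $\hat\nu_\gamma(u)$. As $\beta$ is a function of $(Y,W')$, we get

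$$
\mathbb E[e^{iu\cdot(\gamma+\beta)}\mid Y,Y']=\hat\nu_\gamma(u)\hat\nu_\beta(u)+o(1)\quad\text{in }L^1. \tag{19}
$$

*Step 3: $\gamma+\beta$ is nearly conditionally Gaussian.* Apply (14) with the noise $\Gamma$ and with

$$
\mathcal F=\sigma(W,Y'),\qquad\xi=-JW'/\sqrt{td},\qquad w=1.
$$

The right-hand side of (14) tends to zero by (16), and $|\xi|^2-|u|^2/t\to0$ in $L^1$. Since $Y$ is a function of $(W,\Gamma)$, we get

$$
\mathbb E[e^{iu\cdot(\gamma+\beta)}\mid Y,Y']=e^{-|u|^2/(2t)}+o(1)\quad\text{in }L^1. \tag{20}
$$

*Step 4: the limit.* We have $\mathbb E|\gamma|^2\le k+1$ and $\mathbb E|\gamma+\beta|^2\le(k+1)/\epsilon$, so the random measures $\nu_\gamma,\nu_\beta$ are tight. Take any subsequence along which they converge jointly in distribution and $t\to t_0$. By (19) and (20) for rational $u$, the convolution of the two limits is almost surely $\mathcal N(0,I/t_0)$. By (C), the limit of $\nu_\gamma$ lies in $\mathcal G$. Hence $\mathbb E\varrho(\nu_\gamma,\mathcal G)\to0$.

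Finally, by (15),

$$
\mathbb E|\mathbf S(W,W')-\gamma|^2=\mathbb E|m|^2/d\le2(k+1)^2\epsilon .
$$

So the expectation in the lemma has upper limit at most $(k+1)\sqrt{2\epsilon}$. Letting $\epsilon\to0$ slowly enough with $d$ completes the proof. ∎

### B. Two Independent Vertices

**Lemma 3.** *For every bounded Lipschitz $f$ there are numbers $\epsilon_d\to0$ such that all independent Gaussian couplings $W,W'\in\mathbb R^{(k+1)d}$ satisfy*

$$
\mathbb Ef(\mathbf S(W,W'))+\lambda\,\frac{\iota(W)+\iota(W')}{2d}\ge V(f)-\epsilon_d . \tag{21}
$$

*Proof.* It suffices to consider a sequence of pairs, with $d\to\infty$, along which the left-hand side has a finite limit, and to show that this limit is at least $V(f)$. Write $r_d=(\iota(W)+\iota(W'))/(2d)$ and $\mathbf S=\mathbf S(W,W')$.

*Case 1: $\varrho({\rm Law}(\mathbf S),\mathcal G)\to0$.* Each $S^l$ has mean $0$, variance $1$ and fourth moment at most $9$. Along a subsequence, $\mathbf S$ therefore converges in law, together with its covariances, to a centered Gaussian vector $\mathbf S_\infty$ with unit variances.

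Let $x=\mathbb E[X^0\mid X^{1:k}]$ and $A=\mathbb E\,xx^\top$, and define $x',A'$ from $W'$ in the same way. The error $X^0-x$ has covariance $I-A$. The maximum entropy bound then gives $\iota(W)\ge-\frac12\log\det(I-A)$. So the $2d$ eigenvalues $\alpha_j$ of $A$ and $A'$ lie in $[0,1)$, and $\frac1{2d}\sum_j\varphi(\alpha_j)\le r_d$.

Define $\theta_d$ and $a_d$ by

$$
\theta_da_d=\frac1{2d}\sum_j\alpha_j,\qquad\theta_da_d^2=\frac1{2d}\sum_j\alpha_j^2,
$$

with $\theta_d=a_d=0$ if all the $\alpha_j$ vanish. Then $a_d<1$, and $\theta_d\le1$ by the Cauchy–Schwarz inequality. Jensen's inequality for the convex function $\varphi(\alpha)/\alpha$, with weights proportional to $\alpha_j$, gives

$$
\theta_d\varphi(a_d)\le r_d. \tag{22}
$$

The conditional mean of $S^0$ given $(X^{1:k},X'^{\,1:k})$ is $\langle x,x'\rangle/\sqrt d$. Its second moment is ${\rm tr}(AA')/d\le\theta_da_d^2$. So every linear combination $U$ of $S^1,\dots,S^k$ satisfies

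$$
(\mathbb E\,S^0U)^2\le\theta_da_d^2\ \mathbb EU^2. \tag{23}
$$

Let $K=\mathbb E\,X^0(X^1)^\top=\mathbb E\,x(X^1)^\top$, and define $K'$ likewise. The coordinates of $X^1$ are orthonormal in $L^2$, so Bessel's inequality gives ${\rm tr}(KK^\top)\le{\rm tr}\,A$. Hence

$$
\mathbb E\,S^0S^1=\frac{{\rm tr}(K'K^\top)}d\le\frac{{\rm tr}\,A+{\rm tr}\,A'}{2d}=\theta_da_d. \tag{24}
$$

Pass to a subsequence with $(\theta_d,a_d)\to(\theta,a)$. If $a=1$, then $\theta=0$ by (22), and we reset $a=0$. By (22)–(24), we have $\mathbf S_\infty\in\mathcal S(\theta,a)$ and $\theta\varphi(a)\le\liminf r_d$. This settles Case 1.

*Case 2: an arbitrary sequence.* Take $Y,Y'$ from Lemma 2. Apply (T) to each block of $W$, with $\Theta=Y$ and with independent auxiliary randomness, to obtain $W_*$. Obtain $W'_*$ from $(W',Y')$ in the same way. Given $(Y,Y')$, the vectors $W_*$ and $W'_*$ are independent Gaussian couplings.

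Both $\mathbb E|W-W_*|^2$ and $\mathbb E|W'-W'_*|^2$ are $o(d)$. The primed variables are independent of the unprimed ones, and all blocks have identity covariance. Therefore $\mathbf S(W,W')-\mathbf S(W_*,W'_*)\to0$ in $L^2$. By data processing,

$$
I(X_*^0;X_*^{1:k}\mid Y)\le I(X^0;X^{1:k}\mid Y)\le\iota(W)+I(W;Y)=\iota(W)+o(d),
$$

and the same holds for $W'$.

By Lemma 2, the distance from ${\rm Law}(\mathbf S(W_*,W'_*)\mid Y,Y')$ to $\mathcal G$ tends to zero in probability. Realize the whole sequence on one probability space, and pass to a subsequence along which this convergence is almost sure. Case 1 then applies almost surely to the conditional laws. Since $f$ is bounded, Fatou's lemma completes the proof. ∎

### C. Reduction to Two Vertices

We now prove (5). As $f_0,f_1$ are bounded, we may assume that $I(X^0;X^{1:k})=O(nd)$.

*Step 1: smoothing.* Fix $\epsilon\in(0,1)$. Replace each $X^l$ by $\sqrt{1-\epsilon}\,X^l+\sqrt\epsilon\,Z^l$, where the $Z^l$ are fresh independent Gaussian clouds. This moves each $S_e^l$ by $\sqrt{2\epsilon}$ in $L^2$ and does not increase the mutual information. It therefore suffices to prove (5) for the smoothed clouds, with $\epsilon$ fixed. Write $W_i=(X_i^0,\dots,X_i^k)$ for their rows.

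*Step 2: pinning.* Let $h_s$ be the average of the differential entropies $h(W_i\mid W_{\mathcal A},B)$ over sets $\mathcal A\subset[n]$ of size $s$ and vertices $i\notin\mathcal A$. The added noise and the unit variances give

$$
\tfrac N2\log(2\pi e\epsilon)\le h_s\le\tfrac N2\log(2\pi e).
$$

The difference $h_s-h_{s+1}$ is the average of $I(W_i;W_j\mid W_{\mathcal A},B)$ over such sets and over distinct $i,j\notin\mathcal A$. Sum these differences over $s<s_0=\lceil\sqrt{nd}\,\rceil$. We find a set $\mathcal A$ of size $s<s_0=o(n)$ such that, with $\Theta=(W_{\mathcal A},B)$,

$$
\operatorname*{avg}_{i\ne j\notin\mathcal A}I(W_i;W_j\mid\Theta)\le\frac{N\log(1/\epsilon)}{2s_0}\to0. \tag{25}
$$

The rows of each cloud are independent. Using the same entropy bounds for $W_{\mathcal A}$, we get, for every $l$,

$$
\sum_{i\notin\mathcal A}I(X_i^l;\Theta)\le I(X^l_{\mathcal A^c};\Theta)\le\log2+\frac{sN}2\log\frac1\epsilon=o(nd). \tag{26}
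$$

Independence of the rows of $X^0$ also gives

$$
\sum_{i\notin\mathcal A}I(X_i^0;X_i^{1:k}\mid\Theta)\le I(X^0_{\mathcal A^c};X^{1:k},X^0_{\mathcal A},B)\le I(X^0;X^{1:k})+\log2. \tag{27}
$$

Put $\Lambda_l=\big\|\sum_{i\notin\mathcal A}\mathbb E[X_i^l(X_i^l)^\top\mid\Theta]\big\|_{\rm op}$. By Jensen's inequality and the standard bound on the norm of a Gaussian matrix [19],

$$
\mathbb E\Lambda_l\le\mathbb E\|X^l\|_{\rm op}^2=O(n). \tag{28}
$$

The pairs that meet $\mathcal A$ form a vanishing fraction of all pairs, and we discard them. We then resample the rows $W_i$, $i\notin\mathcal A$, independently given $\Theta$, keeping the law of each $(W_i,\Theta)$. By (25) and Pinsker's inequality, the average of $\mathbb Ef_B(\mathbf S_e)$ changes by $o(1)$. The left-hand sides of (26)–(28) are unchanged.

*Step 3: restoring Gaussian marginals.* Apply (T) to each $X_i^l$, with independent auxiliary randomness, to obtain $X^l_{*i}$. Given $\Theta$, the resulting rows $W_{*i}$ are independent Gaussian couplings.

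Fix $l$, drop it from the notation, and let $\xi_i=X_i-X_{*i}$. By (26), $\sum_i\mathbb E|\xi_i|^2=o(nd)$. We have

$$
\langle X_i,X_j\rangle-\langle X_{*i},X_{*j}\rangle=\langle\xi_i,X_{*j}\rangle+\langle X_i,\xi_j\rangle .
$$

Conditional independence of the rows then gives

$$
\frac1{n^2d}\sum_{i\ne j}\mathbb E\Big[\big(\langle X_i,X_j\rangle-\langle X_{*i},X_{*j}\rangle\big)^2\,\Big|\,\Theta\Big]\le2\Big(1+\frac\Lambda n\Big)\frac{\sum_i\mathbb E[|\xi_i|^2\mid\Theta]}{nd}.
$$

By (28), the right-hand side tends to zero in probability. Since $f_0,f_1$ are bounded and Lipschitz, replacing $W_i$ by $W_{*i}$ changes the average of $\mathbb Ef_B(\mathbf S_e)$ by $o(1)$.

Finally, apply Lemma 3 to each pair $(W_{*i},W_{*j})$ conditionally on $\Theta$, which determines $B$. Averaging over the pairs and over $\Theta$, we obtain

$$
\frac1M\sum_e\mathbb Ef_B(\mathbf S_e)+\frac{\lambda}{(n-s)d}\sum_{i\notin\mathcal A}I(X^0_{*i};X^{1:k}_{*i}\mid\Theta)\ge\mathbb E\,V(f_B)-o(1).
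$$

By data processing and (27), the last sum is at most $I(X^0;X^{1:k})+\log2$, evaluated for the clouds before resampling. Since $s=o(n)$, this proves (5). ∎

## V. Conclusion

We have determined the leading term of the RDP function of dense spherical RGGs with a fixed monotone connection function and $1\ll d\ll n$, for three perception measures and away from one boundary distortion level. Time-sharing among Gaussian descriptions of the individual vertices is optimal, although the encoder may use the whole graph. For the hard graph of density $1/2$, matching the edge marginals is free, while matching the law of the graph can raise the rate by an unbounded factor.

The condition $d=o(n)$ cannot be dropped from Theorem 1, because $R_{n,\star}\le M\log2$ while (4) is unbounded as $D\to0$. We have not treated dimensions proportional to $n$, sparse graphs, or codes with limited shared randomness.

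## References

[1] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," in *Proc. ICML*, 2019, pp. 675–685.

[2] L. Theis and A. B. Wagner, "A coding theorem for the rate-distortion-perception function," in *ICLR Workshop on Neural Compression*, 2021.

[3] P. K. Vippathalla, M.-A. Badiu, and J. P. Coon, "Rate-distortion-perception function of Bernoulli vector sources," arXiv preprint, Jan. 2025.

[4] P. K. Vippathalla, J. P. Coon, and M.-A. Badiu, "On the entropy of a random geometric graph," arXiv:2601.10778, 2026.

[5] P. K. Vippathalla, M. W. Wafula, M.-A. Badiu, and J. P. Coon, "On the lossy compression of spatial networks," in *Proc. IEEE ISIT*, 2024, pp. 416–421.

[6] O. Baker, P. K. Vippathalla, J. P. Coon, C. P. Dettmann, and M.-A. Badiu, "Compression limits of soft random geometric graphs," preprint.

[7] C. Mao and S. Zhang, "Impossibility of latent inner product recovery via rate distortion," arXiv:2407.11932, 2024.

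[8] O. Ordentlich and Y. Polyanskiy, "Optimal quantization for matrix multiplication," arXiv:2410.13780, 2024.

[9] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, pp. 385–403, 2008.

[10] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. ACM-SIAM SODA*, 2012, pp. 373–387.

[11] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Relat. Fields*, vol. 176, pp. 737–755, 2020.

[12] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," arXiv:2109.00709, 2021.

[13] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, vol. 12, pp. 793–815, 1984.

[14] H. Jiang, Y. T. Lee, and S. S. Vempala, "A generalized central limit conjecture for convex bodies," in *Geometric Aspects of Functional Analysis*. Springer, 2020.

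[15] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of gap-Hamming-distance," *SIAM J. Comput.*, vol. 41, pp. 1299–1317, 2012.

[16] D. Slepian, "The one-sided barrier problem for Gaussian noise," *Bell Syst. Tech. J.*, vol. 41, pp. 463–501, 1962.

[17] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, pp. 587–600, 1996.

[18] H. Cramér, "Über eine Eigenschaft der normalen Verteilungsfunktion," *Math. Z.*, vol. 41, pp. 405–414, 1936.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
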